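# Sharp Convergence Rates of Smooth Message Passing with Rounding in Entropy-Regularized MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Pacchiano and Jordan showed that edge-based smooth message passing (EMP) with rounding recovers the MAP assignment of a pairwise model when the local LP relaxation has a unique, integral optimum. For bounded degree and label count, their bound is $\tilde O(m^8\kappa^3)$ updates, where $m$ is the number of edges and $\kappa$ is the ratio of the cost range to the optimality gap. We show that the worst-case complexity is $\tilde\Theta(m^3\kappa^2)$. The upper bound holds for the original algorithms and is polylogarithmic in the number of labels. The lower bound holds for every regularization constant and every update order. We also give a restarted message passing scheme that needs only $\tilde O(m^2\kappa)$ updates. In terms of a margin that refines the gap, its number of rounds is optimal among all local algorithms up to logarithmic factors.

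## 1 INTRODUCTION

Maximum a posteriori (MAP) inference asks for the most likely configuration of a discrete graphical model. The problem is NP-hard, so it is commonly relaxed to a linear program (LP) over the local polytope. After adding an entropy term, this LP can be solved by closed-form local updates. The iterates are fractional and infeasible, however, and the user wants an assignment. The relevant question is how many updates are needed before rounding returns the exact answer.

Lee, Pacchiano and Jordan (2020, Theorem 3), henceforth LPJ, gave the first such bound. It concerns edge-based message passing (EMP) and assumes that the LP optimum is unique and integral. Under the same assumption, we determine the complexity of EMP on bounded-degree graphs up to logarithmic factors, and then give a faster local method.

The table lists the bounds for $m$ edges, $d$ labels and maximum degree $D$. Here $\kappa=L/\Delta$, where $L$ is the range of the local costs and $\Delta$ is the gap between the two best extreme points of the LP.

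| Method | Updates to recover the MAP assignment |
|---|---|
| EMP-greedy (LPJ) | $\tilde O(d^{10}D^4m^8\kappa^3)$ |
| EMP-random (Lee et al., 2020) | $\tilde O(d^2m^5\kappa^3)$ |
| Accelerated EMP (Lee et al., 2020) | $\tilde O(d^2m^{9/2}\kappa^2)$ |
| EMP-cyclic and EMP-greedy (Theorem 2) | $\tilde O(D^2m^3\kappa^2)$ |
| EMP-random (Theorem 2) | $\tilde O(m^3\kappa^2)$ |
| EMP, any order and regularization (Theorem 3) | $\Omega(m^3\kappa^2)$, with $D=3$, $d=4$ |
| Restarted message passing (Theorem 4) | $\tilde O(m^2\kappa)$ |

The second and third rows evaluate Theorems 1 and 2 of Lee et al. (2020) at accuracy of order $\Delta$. By Lemma 1 below, this accuracy gives recovery with constant probability.

Our analysis uses a margin that is always at least $\Delta/4m$. When the margin is of order $L$, cyclic EMP on bounded-degree graphs, and the restarted method on all graphs, run in nearly linear time.

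## 2 RELATED WORK

EMP is a smoothed form of max-sum diffusion (Werner, 2007) and goes back to Ravikumar et al. (2010). Meshi et al. (2012) proved rates for the regularized objective, and Jojic et al. (2010) and Savchynskyy et al. (2011) applied accelerated gradient methods to smoothed duals. Closest to this paper are LPJ and the accelerated analysis of Lee et al. (2020), which also contains a recovery guarantee. We reuse the Hellinger progress estimate of LPJ and the idea of repairing marginals from Altschuler et al. (2017). We know of no earlier lower bound for exact recovery by EMP.

Bounds on dual iterates sharpen the analysis of Sinkhorn's algorithm (Dvurechensky et al., 2018) and of two-block Bregman projections (Peyré, 2026). Podlipnova et al. (2026) accelerate block methods for regularized LPs, given a dual radius. These rates are sublinear. We bound the messages of EMP under any update order and obtain geometric decay, by an argument resembling the margin analysis of boosting (Freund and Schapire, 1997). A growth condition similar to our margin appears in Lang et al. (2021).

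Our restarted method adapts the area-convex regularizer of Sherman (2017), which Jambulapati et al. (2019) applied to optimal transport. Restarting under sharpness is well established for LPs (Applegate et al., 2023), including the relaxation of binary pairwise models (Dentes and Lu, 2026). Linear dependence on $1/\Delta$ is therefore to be expected. The new feature of Theorem 4 is that, at a fixed ratio of margin to cost range, the number of rounds is polylogarithmic in $m$ and $d$.

The lower bound encodes arithmetic in the local polytope, in the manner of Průša and Werner (2015). It also uses an estimate for adversarial averaging on a path, related to those of Häggström (2012) and Paterson et al. (2009).

## 3 BACKGROUND

We write $H$ for Shannon entropy, $\mathbf 1_x$ for the point mass at $x$, and $\operatorname{osc}f=\max f-\min f$.

### 3.1 Pairwise Models

Consider a graph with $m$ edges, maximum degree $D$ and no isolated vertex. Each vertex takes one of $d\ge2$ labels. A *block* $a$ is a vertex or an edge, and it carries a cost table $C_a$. Put $L=\max_a\operatorname{osc}C_a\le2\|C\|_\infty$.

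An *incidence* is a pair $(e,i)$ where $i$ is an endpoint of the edge $e$. Let $\omega_a$ count the incidences containing $a$. Thus $\omega_e=2$, $\omega_i=\deg i$ and $\sum_a\omega_a=4m$.

A *marginal vector* $\mu$ assigns a probability distribution $\mu_a$ to each block. Let $S_{e,i}$ be the marginal of $\mu_e$ at $i$, and set
$$\nu_{e,i}=S_{e,i}-\mu_i,\qquad v=\max_{e,i}\|\nu_{e,i}\|_1 .$$
The local polytope is $\mathbb L_2=\{\mu:\nu(\mu)=0\}$. Rounding selects a maximizer of $\mu_i$ at each vertex.

### 3.2 Gap and Margin

As in LPJ, we assume throughout that $\langle C,\mu\rangle$ has a unique minimizer $\mu^*$ on $\mathbb L_2$, and that $\mu^*$ is the indicator of an assignment $x^*$. Let $\Delta$ be the least value of $\langle C,\mu-\mu^*\rangle$ over the other extreme points, and let $\kappa=L/\Delta$. Define
$$q_a=1-\mu_a(x_a^*),\qquad q_{\max}=\max_aq_a,\qquad Q=\sum_a\omega_aq_a .$$
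The *margin* $\gamma^*$ is the largest number such that $\langle C,\mu-\mu^*\rangle\ge\gamma^*Q$ on $\mathbb L_2$. We fix any $\gamma\in(0,\gamma^*]$. The notation $\tilde O$ hides factors polylogarithmic in $m$, $d$ and $L/\gamma$.

**Lemma 1.** (a) $\Delta$ is the largest number such that $\langle C,\mu-\mu^*\rangle\ge\Delta q_{\max}$ on $\mathbb L_2$. Moreover, $\Delta/4m\le\gamma^*\le L$, $\Delta\le2mL$ and $D\le4m\kappa$.

(b) Every marginal vector satisfies
$$\langle C,\mu-\mu^*\rangle\ge\gamma Q-\tfrac32L\|\nu\|_1,\qquad \langle C,\mu-\mu^*\rangle\ge\Delta q_{\max}-3mLv .$$

*Proof.* (a) If $\mu\in\mathbb L_2$ has $q_{\max}<1$, then $\mu\pm t(\mu^*-\mu)\in\mathbb L_2$ for small $t$. So $q_{\max}=1$ at every extreme point other than $\mu^*$. Convexity of $q_{\max}$ gives the first claim, and $Q\le4mq_{\max}$ gives $\gamma^*\ge\Delta/4m$.

Changing $x^*$ at a vertex of minimum degree $k$ costs at most $2kL$ and gives $Q=3k$. Hence $\gamma^*\le L$ and $\Delta\le2kL$. Now use $k\le m$ and $kD\le2m$.

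(b) For $e=ij$, draw a pair from $\mu_e$ and couple its coordinates optimally to $\mu_i$ and $\mu_j$. Replace $\mu_e$ by the law of the new pair. This yields a point of $\mathbb L_2$ and moves $\mu_e$ by at most $\frac12(\|\nu_{e,i}\|_1+\|\nu_{e,j}\|_1)\le v$ in total variation. The cost changes by at most $\frac L2\|\nu\|_1\le mLv$, $Q$ by at most $\|\nu\|_1$, and $q_{\max}$ by at most $v$. Apply the definition of $\gamma^*$ and part (a). ∎

## 4 ENTROPY-REGULARIZED MAP

For $\eta>0$, let $\mu^*_\eta$ minimize $\langle C,\mu\rangle-\eta^{-1}\sum_aH(\mu_a)$ on $\mathbb L_2$. *Messages* $\lambda_{e,i}\in\mathbb R^d$ define *beliefs*
$$\mu_i(x)\propto e^{-\eta C_i(x)-\sum_{e\ni i}\lambda_{e,i}(x)},\qquad \mu_e(x,y)\propto e^{-\eta C_e(x,y)+\lambda_{e,i}(x)+\lambda_{e,j}(y)} .\tag{1}$$
By Lagrange duality, $\mu_\eta^*$ has this form. Our Lyapunov function is
$$F(\lambda)=\sum_a\log\frac1{\mu_a(x_a^*)} .$$
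The terms linear in $\lambda$ cancel, so $F$ is a constant plus a sum of log-partition functions. It is therefore convex, with gradient $\nu$. If $F<\log2$, rounding returns $x^*$.

### 4.1 Approximation Error

Put $R=\eta L$ and $\zeta=6md^2e^{-\eta\gamma/3}$.

**Lemma 2.** For all messages,
$$F+\sum_{e,i}H(S_{e,i})+\eta\langle C,\mu-\mu^*\rangle\le\zeta+\tfrac12\eta\gamma Q+\langle\lambda,\nu\rangle .$$

*Proof.* Pairing the logarithm of (1) with $\mu-\mu^*$ gives
$$F-\sum_aH(\mu_a)=-\eta\langle C,\mu-\mu^*\rangle+\langle\lambda,\nu\rangle.$$
Since $H(S_{e,i})\le H(\mu_e)$, we have $\sum_aH(\mu_a)+\sum_{e,i}H(S_{e,i})\le\frac32\sum_a\omega_aH(\mu_a)$. The Gibbs inequality gives $H(\mu_a)\le\frac13\eta\gamma q_a+d^2e^{-\eta\gamma/3}$. Sum over the blocks. ∎

Taking $\nu=0$ gives the approximation guarantee.

**Theorem 1.** The regularized optimum satisfies $F\le\zeta$. In particular, it rounds to $x^*$ whenever $\eta\ge\frac3\gamma\log(9md^2)$.

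## 5 SMOOTH MESSAGE PASSING

EMP starts from $\lambda=0$. An *update* at $(e,i)$ is
$$\lambda_{e,i}\leftarrow\lambda_{e,i}+\tfrac12\log(\mu_i/S_{e,i}),\tag{2}$$
after which $S_{e,i}=\mu_i$. This is LPJ's consistency projection followed by their normalization. We consider three orders.

- **EMP-cyclic** performs *sweeps*, each of which updates every incidence once.
- **EMP-greedy** updates an incidence that maximizes $\|\nu_{e,i}\|_1$.
- **EMP-random** updates a uniformly random incidence.

Each stops and rounds when $v<\epsilon$. The cyclic variant checks this between sweeps.

Our faster method also uses the linear map $w_{e,i}(\mu)=S_{e,i}+\mu_i$. We write $\nu^t=\nu(\mu^t)$ and $w^t=w(\mu^t)$. Operations on vectors are coordinatewise.

**Restarted message passing.** Let $J=\log(8md^2)$ and $T=\lceil2880JL/\gamma\rceil$. Start from any assignment $x$ and repeat the following stage $\lceil\log_24m\rceil$ times.

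1. Set $\mu^0_a=(1-\frac1{8m})\mathbf 1_{x_a}+\frac1{8m}\,\mathrm{uniform}$, and $z^0=p^{-1}=0$.
2. For $t=0,\dots,T-1$, let $p^t$ be $(z^t+\nu^t)/w^t$ clipped to $[-1,1]$. Define the cost vector $\hat C^t$ by
$$\langle\hat C^t,\mu\rangle=\tfrac1{3L}\langle C,\mu\rangle+\langle p^t,\nu(\mu)\rangle+\tfrac12\langle(p^t)^2-(p^{t-1})^2,w(\mu)\rangle .$$
Set $\mu_a^{t+1}\propto\mu_a^t\exp\big(-\hat C_a^t/(40\omega_a)\big)$ and $z^{t+1}=z^t+\nu^{t+1}$.
3. Replace $x$ by the rounding of $\bar\mu=\frac1T\sum_{t=1}^T\mu^t$.

Each pass through step 2 is a *round*. It passes information only between incident blocks and costs $O(md^2)$ operations, like a sweep. We count it as $2m$ updates.

## 6 THEORETICAL ANALYSIS

Let $g_{e,i}=\|\sqrt{S_{e,i}}-\sqrt{\mu_i}\|_2^2$, $G=\sum_{e,i}g_{e,i}$ and
$$\Lambda=16R\,(L/\gamma+D).$$
The upper bound rests on three lemmas, proved in Appendix A. The first measures the progress of an update.

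**Lemma 3.** An update at $(e,i)$ decreases $F$ by at least $g_{e,i}$. It moves each of $\sqrt{\mu_i}$ and $\sqrt{\mu_e}$ by at most $\sqrt{g_{e,i}}$ in $\ell_2$.

The second bounds the messages independently of the size of the graph.

**Lemma 4.** Under any order of updates, $\operatorname{osc}\lambda_{e,i}\le DR$ at all times.

The third compares the available progress with the remaining error.

**Lemma 5.** We have $\|\nu_{e,i}\|_1^2\le8g_{e,i}(q_e+q_i)$. If $R\ge\log d$, every iterate satisfies $F-\zeta\le\Lambda G$.

We can now state the main result. The choice $\gamma=\Delta/4m$ is always allowed.

**Theorem 2.** Let $\eta\ge\frac{18}\gamma\log\frac{11mdL}\gamma$, $\epsilon=\frac1{8mDR}$ and $\ell=\log(192m^3R^2)$. When EMP stops it returns $x^*$, and all further iterates would also round to $x^*$. Moreover:

(a) EMP-cyclic stops within $\lceil(D+1)^2\Lambda\ell\rceil$ sweeps.

(b) If $\gamma=\Delta/4m$, EMP-greedy stops within $\lceil2mD^2\Lambda\ell\rceil$ updates.

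(c) With probability at least $1-\alpha$, EMP-random stops within $\lceil4m\Lambda(\ell+\log\frac1\alpha)\rceil$ updates.

For $\gamma=\Delta/4m$ and the smallest allowed $\eta$, Lemma 1 gives $\Lambda=\tilde O(m^2\kappa^2)$. This yields the bounds in the table.

*Proof.* Put $u=\eta\gamma$. Since $u\le6e^{u/6}$ and $e^{u/6}\ge(11mdL/\gamma)^3$,
$$4\zeta/\epsilon\le192m^3d^2(L/\gamma)\,ue^{-u/3}<1 .$$
Each $\nu_{e,i}$ sums to zero, so Lemma 4 gives $\langle\lambda,\nu\rangle\le\frac12DR\|\nu\|_1\le mDRv$. Lemmas 1 and 2 then give $F\le\zeta+4mDRv$. If $v<\epsilon$, this is below $\epsilon/4+1/2<\log2$. As $F$ never increases, the claims about rounding follow.

Conversely, $v\le2\max_{e,i}(q_e+q_i)\le2F$, so the stopping test holds once $F<\epsilon/2$. Initially $F\le3m(R+2\log d)\le6mR$. It therefore suffices to shrink $F-\zeta$ by the factor $e^{-\ell}\le\epsilon/(24mR)$. We may assume $F>\zeta$ below.

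(a) Let $\tilde g_{e,i}$ be the value of $g_{e,i}$ just before its update in a given sweep. Marginalization contracts Hellinger distance. By Lemma 3 and the triangle inequality, $\sqrt{g_{e,i}}$ at the start of the sweep is at most the sum of $\sqrt{\tilde g}$ over the incidences containing $e$ or $i$. Each such sum has at most $D+1$ terms, and each incidence occurs in at most $D+1$ sums. Thus $G\le(D+1)^2\sum\tilde g$. By Lemmas 3 and 5, the sweep multiplies $F-\zeta$ by at most $1-1/((D+1)^2\Lambda)$.

(b) Lemma 2, the second inequality of Lemma 1(b), and $\gamma Q\le\Delta q_{\max}=4m\gamma q_{\max}$ give
$$(F-\zeta)+2m\eta\gamma q_{\max}\le4mDRv .$$
Squaring and using the AM–GM inequality, $2mD^2R^2v^2\ge\eta\gamma(F-\zeta)q_{\max}$. By Lemma 5, the greedy incidence has
$$g_{e,i}\ge\frac{v^2}{16q_{\max}}\ge\frac{\eta\gamma(F-\zeta)}{32mD^2R^2}\ge\frac{F-\zeta}{2mD^2\Lambda}.$$
Now apply Lemma 3.

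(c) While $F\ge\epsilon/2>2\zeta$, the expected decrease is at least $G/(2m)\ge F/(4m\Lambda)$. Hence $\mathbb E[F_t;\,F_t\ge\epsilon/2]\le6mR\,e^{-t/(4m\Lambda)}$. Apply Markov's inequality. ∎

No choice of regularization or schedule can improve the exponents of $m$ and $\kappa$.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Whenever $1/c\le\kappa\le2^{cm}$, there is an instance with $m$ edges, $D=3$, $d=4$, $L=1$, a unique integral LP optimum and $\Delta=1/\kappa$, such that under every order of updates:

(a) if $\eta\le m\kappa/20$, no iterate of EMP rounds to $x^*$;

(b) if $\eta>m\kappa/20$, none of the first $cm^3\kappa^2$ iterates rounds to $x^*$.

The proof is in Appendix B. For small $\eta$, entropy favors the wrong labels. For large $\eta$, EMP is drawn to a cheap fractional solution that is only slightly infeasible, and the infeasibility is spread along a long path.

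The restarted method is not subject to this lower bound.

**Theorem 4.** Restarted message passing returns $x^*$ after $O\big(\frac L\gamma\log(md)\log(2m)\big)$ rounds. For $\gamma=\Delta/4m$, this is $\tilde O(m^2\kappa)$ updates.

The proof is in Appendix C. The factor $L/\gamma$ is necessary for any algorithm in which information travels a bounded distance per round. To see this, take a path with $m$ edges, two labels and disagreement cost $1$. Put cost $1$ on one of the two labels of the first vertex. The relaxation is exact on trees, so $L=\Delta=1$ and $\gamma=1/(4m)$ is allowed. The last vertex needs $\Omega(m)=\Omega(L/\gamma)$ rounds to learn which label was penalized.

## 7 CONCLUSION

On bounded-degree graphs, exact recovery by EMP takes $\tilde\Theta(m^3\kappa^2)$ updates in the worst case, and a restarted local method saves a further factor of about $m\kappa$. We leave open whether the factor $D^2$ is needed for the cyclic and greedy orders, and whether the lower bound holds with fewer than four labels.

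## A Omitted Proofs from Section 6

### A.1 Proof of Lemma 3

Write $S=S_{e,i}$ and $Z=\sum_x\sqrt{\mu_i(x)S(x)}=1-g_{e,i}/2$. The update gives
$$\mu_i'=\sqrt{\mu_iS}/Z,\qquad\mu_e'(x,y)=\mu_e(x,y)\sqrt{\mu_i(x)/S(x)}\,/Z .\tag{3}$$
So $F$ changes by $2\log Z\le-g_{e,i}$.

The function $\psi(t)=\log\sum_x\mu_i(x)^{1-t}S(x)^t$ is convex and vanishes at $0$ and $1$. Hence $\psi(\frac14)$ and $\psi(\frac34)$ are both at least $\frac32\psi(\frac12)=\frac32\log Z$. It follows that
$$\sum\sqrt{\mu_i\mu_i'}=e^{\psi(1/4)}/\sqrt Z\ge Z,\qquad \sum\sqrt{\mu_e\mu_e'}=e^{\psi(3/4)}/\sqrt Z\ge Z.$$
Both squared distances are thus at most $2-2Z=g_{e,i}$. ∎

### A.2 Proof of Lemma 4

By (1),
$$\operatorname{osc}(\log S_{e,i}-\lambda_{e,i})\le R .\tag{4}$$
Fix a vertex $i$ and labels $x,x'$. Put $y_e=\lambda_{e,i}(x)-\lambda_{e,i}(x')$ for $e\ni i$, and $y_0=-\sum_ey_e$. These are $r=\deg i+1$ numbers, initially zero. An update at $(e,i)$ changes only $y_e$ and $y_0$, and preserves their sum. Afterwards $S_{e,i}=\mu_i$, so (1) and (4) give $|y_e-y_0|\le2R$.

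We show by induction that any $k$ of the numbers sum to at most $\phi(k)=Rk(r-k)$. Only a set containing exactly one of the two changed numbers needs checking. Its new sum exceeds by at most $R$ the mean of two old sums, one with both numbers included and one with both omitted. It is therefore at most $R+\frac12(\phi(k-1)+\phi(k+1))=\phi(k)$. Taking $k=1$ gives $y_e\le DR$. ∎

### A.3 Proof of Lemma 5

Since $\nu_{e,i}$ sums to zero, Cauchy–Schwarz gives
$$\|\nu_{e,i}\|_1\le2\sum_{x\ne x_i^*}|S_{e,i}(x)-\mu_i(x)|\le2\sqrt{2g_{e,i}(q_e+q_i)} .$$
This is the first claim. Summing over incidences gives $\|\nu\|_1^2\le8GQ$.

Write $S=S_{e,i}$. By (4) and Lemma 4, $0\le\log(1/S)\le(D+1)R+\log d\le3DR$. Coordinatewise, $\mu_i-S\le S+2(\sqrt{\mu_i}-\sqrt S)^2$. Using (4) again,
$$\langle\lambda_{e,i},\nu_{e,i}\rangle\le\tfrac R2\|\nu_{e,i}\|_1+\langle\mu_i-S,\log\tfrac1S\rangle\le\tfrac R2\|\nu_{e,i}\|_1+H(S)+6DRg_{e,i}.$$
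Inserting this and Lemma 1(b) into Lemma 2 gives
$$F+\tfrac12\eta\gamma Q\le\zeta+2R\|\nu\|_1+6DRG .$$
Finally, $2R\sqrt{8GQ}\le\frac12\eta\gamma Q+16R(L/\gamma)G$. ∎

## B Proof of Theorem 3

The labels are $\{*,1,2,3\}$, and $x^*$ will be the all-$*$ assignment. The instance has two connected components, on which EMP acts independently. When we treat one component, $F$ and the update count refer to that component alone. All implied constants are absolute.

We use the following fact twice. Suppose $\mu\in\mathbb L_2$, and the edges of a component put total mass at most $V$ on pairs with exactly one $*$. Summing along a simple path of incidences shows that $|q_a-q_b|\le V$ for all blocks $a,b$ of that component.

### B.1 A Component That Fails for Small $\eta$

Take a cycle of length $M$, and $0<\tau\le\frac1{10}$ with $(M+2)\tau\le1$. A vertex costs $\tau$ at $*$ and $0$ otherwise. An edge costs $0$, $1$ or $2\tau$ according as two, one or none of its labels are $*$.

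**Lemma 6.** This component has the unique LP optimum $x^*$, with gap $M\tau$. If $\eta\tau\le\frac1{10}$, no iterate rounds to $x^*$.

*Proof.* For $\mu\in\mathbb L_2$, let $V$ be the total mass on entries of cost $1$. On a cycle $\sum_iq_i\le\sum_eq_e$, so
$$\langle C,\mu-\mu^*\rangle=(1-2\tau)V+2\tau\sum_eq_e-\tau\sum_iq_i\ge(1-2\tau)V+M\tau(q_{\max}-V)\ge M\tau q_{\max}.$$
The all-$1$ assignment attains equality. Lemma 1(a) identifies the gap.

Since $10\eta\tau\le\min(\eta,1)<2(1-e^{-\eta})$,
$$1+3e^{-\eta}<e^{-\eta}+3-10\eta\tau\le e^{-\eta\tau}(e^{-\eta}+3e^{-2\eta\tau}).$$
This says that $S_{e,i}(*)/S_{e,i}(1)<\mu_i(*)/\mu_i(1)$ at $\lambda=0$. Let $\xi=\mathbf 1_*-\frac13(\mathbf 1_1+\mathbf 1_2+\mathbf 1_3)$. By symmetry, the initial $\nu_{e,i}$ all equal the same negative multiple of $\xi$.

For any iterate, convexity gives $\langle\nabla F(0),\lambda\rangle\le F(\lambda)-F(0)\le0$. Hence $\sum_{e,i}\langle\xi,\lambda_{e,i}\rangle\ge0$. By (1), $\sum_i\langle\xi,\log\mu_i\rangle\le-M\eta\tau<0$. So some vertex strictly prefers another label to $*$. ∎

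### B.2 Averaging on a Path

**Lemma 7.** Let $N\ge100$, and let $u\in\mathbb R^N$ start nonpositive. Each step either replaces two adjacent entries by their mean, or changes $u_1$ or $u_N$ arbitrarily. Suppose $\sum_k(u_k)_+\le N/20$ at all times. Then $u_k<1$ at all times for $N/4\le k\le3N/4$.

*Proof.* Put $y_k=u_k-\frac12$, and call $k$ *high* if $y_k\ge\frac12$. We prove by induction that every high $k\le(N+1)/2$ satisfies
$$P(k,l):=ky_k+\sum_{k<s\le l}y_s\le N/20\qquad(k\le l\le N),$$
together with the mirror statement for the right half. Taking $l=k$ gives $k\le N/10$. So every high index is within $N/10$ of an end, which proves the lemma.

Let $k\le(N+1)/2$ be high after a step. If $k=1$, the bound follows from the hypothesis on $\sum(u_k)_+$. Otherwise $k$ or a neighbor was high before the step, so $k\le N/10+1$. Then $\sum_{s>k}y_s\le N/20-(N-k)/2<0$, so $P(k,N)\le P(k,k)$ and we may assume $l<N$. Changes to $u_1$ or $u_N$ now have no effect on $P(k,l)$. Suppose the step averages $j$ and $j+1$.

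If $k\notin\{j,j+1\}$, then $k$ was already high. The value $P(k,l)$ is unchanged unless $l=j$, in which case it is the mean of the old $P(k,j-1)$ and $P(k,j+1)$.

If $k\in\{j,j+1\}$, let $\bar y\ge\frac12$ be the new common value and let $l'=\max(l,j+1)$. Then
$$P(k,l)\le(j+1)\bar y+\sum_{j+1<s\le l'}y_s .$$
The larger of the two old entries was high. If it is $y_{j+1}$, the right side is at most the old $P(j+1,l')$. If it is $y_j$, then $(j+1)\bar y\le jy_j+y_{j+1}$, so the right side is at most the old $P(j,l')$. ∎

### B.3 A Component That Is Slow for Large $\eta$

Each edge carries a relation on $\{1,2,3\}$. It costs $0$ on related pairs and on $(*,*)$, and $1$ on all other pairs.

- For $k=0,\dots,h$, take a triangle $i_kj_kl_k$. The edges $i_kj_k$ and $j_kl_k$ carry equality, and $l_ki_k$ carries the transposition $(2\,3)$.
- For $k<h$, a link $j_ki_{k+1}$ relates $x$ to $y$ when $x=2\iff y=1$.
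- The vertex $i_0$ has cost $1$ on label $1$.
- A path of equality edges joins $j_h$ to a final triangle, whose edges carry equality, equality and the cyclic shift $(1\,2\,3)$.

Number the blocks of the path $1,\dots,N$, starting at $j_h$ and including both end vertices. Put $\delta=2^{-h}$. Each path block receives an extra cost $\sigma=c_0\delta/(2N)$ on its all-$*$ entry, where $c_0\le1$ is the constant found below. All other vertex costs are zero.

**Lemma 8.** This component has the unique LP optimum $x^*$, with gap at least $c_0\delta/2$.

*Proof.* Let $\mu\in\mathbb L_2$ put total mass $V$ on entries of cost $1$, and set $s_k=\mu_{i_k}(1)-q_{i_k}/3$. The cost at $i_0$ gives $s_0=-q_{i_0}/3+O(V)$. Triangle $k$ and its link give
$$\mu_{i_{k+1}}(1)=\mu_{j_k}(2)+O(V)=\tfrac12\big(q_{i_k}-\mu_{i_k}(1)\big)+O(V),$$
so $s_{k+1}=-s_k/2+O(V)$. The errors sum geometrically, and $s_h=(-\frac12)^hs_0+O(V)$.

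The marginal at the far end of the path is within $V$, in total variation, of both $\mu_{i_h}$ and its own cyclic shift. Hence $s_h=O(V)$, and so $\delta q_{i_0}=O(V)$. Since $q_{\max}\le q_{i_0}+V$, we get $V\ge c_0\delta q_{\max}$ for an absolute $c_0\in(0,1]$. Therefore $\langle C,\mu-\mu^*\rangle\ge V-N\sigma q_{\max}\ge\frac12c_0\delta q_{\max}$. ∎

**Lemma 9.** There are absolute constants $A\ge1/c_0$ and $c_1\in(0,1]$ such that the following holds. If $\delta\le1/A$, $h\le N/A$ and $\eta\ge AN/\delta$, then none of the first $c_1N^3/\delta^2$ iterates rounds to $x^*$, under any order.

*Proof.* We first choose a small constant $\beta\le\frac1{10}$, then $A$ large and $c_1$ small.

*A nearly feasible point.* Let $r_k$ be the distribution on $\{1,2,3\}$ with $r_k(1)=\frac13(1-(-\frac12)^k)$ and $r_k(2)=r_k(3)$. Then $r_0(1)=0$ and $r_{k+1}(1)=r_k(2)$. So there is a marginal vector $\rho$, supported on zero-cost entries that avoid $*$, with these properties:

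- It is consistent on the triangles and links. Its vertex marginals are $r_k$ on triangle $k$ and uniform on the final triangle.
- On the path, with edge tables supported on the diagonal, it equals $r_h$ on the first third and is uniform on the last third. It interpolates linearly in between.

Call a path block $a$ *central* if $N/4\le a\le3N/4$, and call an incidence central if both of its blocks are. Then $\|\nu_{e,i}(\rho)\|_1=O(\delta/N)$ at central incidences, and $\nu_{e,i}(\rho)=0$ elsewhere. On the path, each of the three nonzero entries of $\rho_a$ is $\frac13+O(\delta)\ge\frac14$.

Let $K=\sum_ak_a$, where $k_a=\mathrm{KL}(\rho_a\|\mu_a)$. Initially $k_a\le\log16$ off the path and $k_a=O(\delta+e^{-\eta\sigma})$ on it. Since $\eta\sigma\ge Ac_0/2$ and $h\le N/A$, we have $K_0\le\beta N/2$.

An iterate that rounds to $x^*$ has $\mu_i(*)\ge\frac14$ at all path vertices, and so has $K\ge\frac N2\log\frac43>\beta N$. It therefore suffices to prove the following by induction on $t\le c_1N^3/\delta^2$. Here $g_s$ is the value of $g_{e,i}$ for the update made at time $s$.

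1. $K_t+\frac12\sum_{s<t}g_s\le\beta N$.
2. Every message on the path has oscillation at most $\eta/2$.
3. At central incidences, $S_{e,i}(x)\ge\frac1{120}$ and $\mu_i(x)\ge\frac1{120}$ for $x\ne*$.

Assume all three at every time before $t$. For a path block, write $\mu_a[x]$ for $\mu_a(x)$ or $\mu_a(x,x)$.

*Claim 1.* By (3), an update changes $K$ by
$$2\log Z+\tfrac12\langle\nu_{e,i}(\rho),\log(S_{e,i}/\mu_i)\rangle .$$
At a central incidence, Claim 3 gives
$$|\log(S_{e,i}(x)/\mu_i(x))|=O(\sqrt{g_s})\qquad(x\ne*).\tag{5}$$
So the change is at most $-g_s+O(\delta\sqrt{g_s}/N)\le-g_s/2+O(\delta^2/N^2)$. Summing over $s<t$ proves the claim when $c_1$ is small.

*Claim 2.* By Claim 1 and the monotonicity of $F$,
$$X:=F+\sum_a\langle\rho_a,\log(1/\mu_a)\rangle=O(N+\eta\delta).$$
Let $f_a$ be the message between path blocks $a$ and $a+1$, signed so that it enters block $a+1$ positively. For $1<a<N$,
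$$\log\mu_a[\cdot]=-\eta\sigma\mathbf 1_*+f_{a-1}-f_a+\text{const}.$$
Hence $\operatorname{osc}(f_a-f_b)\le4X+N\eta\sigma=O(N+\eta\delta)$ for all $a,b$. It remains to bound a single $f_a$.

By Claim 1 and Cauchy–Schwarz, $\sum_{s<t}\sqrt{g_s}=O(N^2/\delta)$. There are $\Omega(N)$ central incidences. By (2) and (5), one of them has $|f_a(x)|=O(N/\delta)$ for all $x\ne*$.

Consider the blocks $b$ beyond this incidence, namely $a+1,\dots,N$ and the rest of the final triangle. Let $\pi_b\le2\rho_b$ be uniform on the three-point support of $\rho_b$. These distributions are consistent, so all messages except $f_a$ cancel in
$$\sum_b\langle\mu_b^*-\pi_b,\log\mu_b\rangle=-(N-a)\eta\sigma+f_a(*)-\tfrac13\sum_{x\ne*}f_a(x).$$
The left side has absolute value at most $2X$. Thus every path message has oscillation $O(N/\delta+\eta\delta)=O(\eta/A)$, which is at most $\eta/2$.

*Claim 3.* Fix $x\ne*$ and any label $x'$. On the path put $u_a=\log(\mu_a[x']/\mu_a[x])$. Initially $u\le0$.

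If $k_a\le\frac1{100}$, Pinsker's inequality gives $u_a\le O(\delta+\sqrt{k_a})$. Otherwise $u_a\le\log(1/\mu_a[x])\le4(k_a+\log3)=O(k_a)$. By Claim 1, up to time $t$,
$$\sum_a(u_a)_+=O\big((\delta+\sqrt\beta)N\big)\le N/40 .$$

By Claim 2, each off-diagonal entry of a path edge is at most $e^{-\eta/4}$ times the diagonal entry in its row, and likewise in its column. So an update on the path replaces two adjacent entries of $u$ by their mean, up to an error $O(e^{-\eta/4})$. Any other update changes at most $u_1$ or $u_N$.

Let $\tilde u$ follow the same steps with exact averaging, copying the new value of $u_1$ or $u_N$ in the second case. Averaging is nonexpansive in $\ell_\infty$ and $t\le\eta^3$. Hence $\|u-\tilde u\|_\infty=O(\eta^3e^{-\eta/4})\le\frac1{40}$ throughout. Lemma 7 applies to $\tilde u$, and so $u_a\le2$ at central blocks.

The largest entry of $\mu_a$ is at least $\frac1{16}$ and has the form $\mu_a[x']$. Therefore $\mu_a[x]\ge e^{-2}/16\ge\frac1{120}$, which completes the induction. ∎

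### B.4 Completing the Proof

Choose an odd $N\in[m/4,m/2]$ and $\delta=2^{-h}\in[20A/\kappa,40A/\kappa)$. If $c$ is small, then $\delta\le1/A$ and $h\le N/A$, and the component of B.3 has $(N-1)/2+4h+6\le m/2$ edges. Give the remaining $M\ge m/2$ edges to the cycle of B.1, with $\tau=1/(\kappa M)$.

The gaps of the two components are $1/\kappa$ and at least $c_0\delta/2\ge1/\kappa$. Their union therefore has $\Delta=1/\kappa$. If $\eta\le m\kappa/20$, then $\eta\tau\le\frac1{10}$ and Lemma 6 applies. Otherwise $\eta\ge AN/\delta$, and Lemma 9 applies with $N^3/\delta^2=\Omega(m^3\kappa^2)$. ∎

## C Proof of Theorem 4

Fix a stage, and put
$$\Phi_t=\sum_a\omega_a\log\frac1{\mu^t_a(x_a^*)},\qquad k_t=\sum_a\omega_a\mathrm{KL}(\mu_a^{t+1}\|\mu_a^t).$$
We use the convention $\mu^{T+1}=\mu^T$, so $k_T=0$. For $t<T$, the multiplicative update gives
$$\langle\hat C^t,\mu^{t+1}-\mu^*\rangle=40(\Phi_t-\Phi_{t+1}-k_t).\tag{6}$$
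Since $\operatorname{osc}\hat C^t_a\le\frac13+3\omega_a\le4\omega_a$, a round changes each belief entry by a factor of at most $e^{1/10}$. In particular, $w^t\le2w^{t-1}$ and $w^{t+1}\le2w^{t-1}$.

*The dual step.* We claim that for $1\le t\le T$ and every $p$ with entries in $[-1,1]$,
$$\langle p-p^{t-1},z^t\rangle-\tfrac12\langle p^2-(p^{t-1})^2,w^{t+1}\rangle\le32k_{t-1}+8k_t .\tag{7}$$
Work in one coordinate $(e,i,x)$, and set
$$b_t=|S^{t+1}-S^t|+|\mu_i^{t+1}-\mu_i^t|,\qquad r_t=\big(\sqrt{S^{t+1}}-\sqrt{S^t}\big)^2+\big(\sqrt{\mu_i^{t+1}}-\sqrt{\mu_i^t}\big)^2 .$$
By Cauchy–Schwarz, $b_t^2\le2(w^t+w^{t+1})r_t$.

The number $p^{t-1}$ maximizes the strongly concave function $p(z^{t-1}+\nu^{t-1})-\frac12p^2w^{t-1}$ on $[-1,1]$. Also $|z^t-z^{t-1}-\nu^{t-1}|\le b_{t-1}$ and $|w^{t+1}-w^{t-1}|\le b_{t-1}+b_t$. So this coordinate contributes at most
$$|p-p^{t-1}|(2b_{t-1}+b_t)-\tfrac12w^{t-1}(p-p^{t-1})^2\le\frac{4b_{t-1}^2+b_t^2}{w^{t-1}}\le32r_{t-1}+8r_t .$$
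The sum of $r_t$ over all coordinates is at most $k_t$, because $\|\sqrt P-\sqrt{P'}\|_2^2\le\mathrm{KL}(P\|P')$ and marginalization contracts KL divergence. This proves (7).

*One stage.* Call a coordinate $(e,i,x)$ *wrong* if $x\ne x_i^*$. Let $p^T$ equal $\operatorname{sign}(z^T)$ on wrong coordinates and $0$ elsewhere. Add (7) over $t=1,\dots,T$ with $p=p^t$, and sum by parts using $\nu^{t+1}=z^{t+1}-z^t$. The quadratic term at $t=0$ below is nonnegative, so
$$\sum_{t=0}^{T-1}\Big(\langle p^t,\nu^{t+1}\rangle+\tfrac12\langle(p^t)^2-(p^{t-1})^2,w^{t+1}\rangle\Big)\ge\langle p^T,z^T\rangle-\tfrac12\langle(p^T)^2-(p^{T-1})^2,w^T\rangle-40\sum_tk_t .$$
Insert this into the sum of (6). The terms involving $w(\mu^*)$ telescope and the $k_t$ cancel, leaving
$$\tfrac T{3L}\langle C,\bar\mu-\mu^*\rangle+\langle p^T,z^T\rangle\le40(\Phi_0-\Phi_T)+\tfrac12\langle(p^T)^2,w^T\rangle+\tfrac12\langle(p^{T-1})^2,w(\mu^*)-w^T\rangle .$$
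Each of the last two inner products is at most the sum of $w^T$ over wrong coordinates, which is at most $Q(\mu^T)\le\Phi_T$. So the right side is at most $40\Phi_0$.

Since $z^T=T\nu(\bar\mu)$ and each $\nu_{e,i}$ sums to zero, $\langle p^T,z^T\rangle\ge\frac T2\|\nu(\bar\mu)\|_1$. Lemma 1(b) now yields
$$Q(\bar\mu)\le\frac{120L\Phi_0}{\gamma T}\le\frac{\Phi_0}{24J}.$$

*Restarting.* Let $W$ and $W'$ be the total degree of the vertices where $x\ne x^*$, before and after the stage. The blocks on which the old $x$ is wrong have total weight at most $3W$, and each contributes at most $J$ per unit weight to $\Phi_0$. The remaining blocks contribute at most $1$ in total. A wrongly rounded vertex has $q_i\ge\frac12$, so
$$W'\le2Q(\bar\mu)\le\frac{1+3WJ}{12J}\le\frac1{12}+\frac W4 .$$
As $W$ and $W'$ are integers, $W'\le W/2$. Initially $W\le2m$, so $W=0$ after $\lceil\log_24m\rceil$ stages. ∎
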